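\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\one}{{\bf 1}}
\numberwithin{equation}{section}

\begin{document}

\title{On Recurrence of Processor Sharing Queues,\\ from $M/G/1$ to $M/G/\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a queue with Poisson arrivals in which $n$ customers share a total service capacity $r(n)$ equally, where $r(n)$ is non-decreasing and $r(n)/n$ is non-increasing. The single server and the infinite server queue are the two extreme cases. For every such queue and every service time distribution, with finite or infinite mean, we give one integral test that decides whether the system empties infinitely often. The test is built from the product form normalizing constant, evaluated at a truncated mean service time. A partial integral of the same function gives the expected number of busy periods up to any time, within absolute constant factors. This also gives the order of the busy period tail under a regular variation condition. The proofs rest on a Dirichlet principle for multi-class insensitive processor sharing systems. When such a system is monotone, the principle also shows that recurrence depends only on the mean service times, provided that the variances are finite. The variance condition cannot be dropped.
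\end{abstract}

Keywords: Processor sharing, infinite server queue, infinite mean distributions, null recurrence, insensitivity

\section{Introduction}

The single server queue and the infinite server queue are the end points of one family of models. Let customers arrive as a Poisson process of rate $\lambda$, with independent and identically distributed (iid) service times $s_1,s_2,\dots$. When $n$ customers are present, let each be served at speed $r(n)/n$. The choice $r(n)=1$ gives the busy periods of $M/G/1$, and $r(n)=n$ gives $M/G/\infty$. In between lie servers whose efficiency grows with their load, and links shared with permanent users. The steady state theory of this family is classical; see J.W.~Cohen (1979) and F.P.~Kelly (1979). With
\begin{equation}\label{eZ}
Z(z)=\sum_{n=0}^\infty \frac{(\lambda z)^n}{r(1)\cdots r(n)},
\end{equation}
the queue is positive recurrent when $Z(\E s_1)<\infty$, and it is then empty with stationary probability $1/Z(\E s_1)$.

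That theory does not say whether a queue with no steady state keeps returning to empty. S.~Foss and P.W.~Glynn (2025) studied this question for the infinite server queue, allowing infinite means, and set the answer beside the one for the single server queue. For Poisson input the two answers look unrelated. The $M/G/1$ queue is recurrent if and only if $\lambda\E s_1\le 1$. The $M/G/\infty$ queue is recurrent if and only if $\int_0^\infty \exp(-\lambda\E\min(s_1,t))\,dt=\infty$; see S.~Popov (2025), and the random covering results of L.A.~Shepp (1972) and C.~Foucart and L.~Yuan (2023). The first answer comes from a recursion for the total work, and the second from the independence of the customers. Neither is available for a capacity such as $r(n)=\sqrt n$.

We show that both answers are cases of one formula. Suppose that $r(n)$ is non-decreasing and $r(n)/n$ is non-increasing. Put
\begin{equation}\label{em}
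m_t=\E\,\frac{s_1t}{s_1+t},\qquad H(z)=-\frac{d}{dz}\,\frac1{Z(z)},
\end{equation}
with $H(z)=0$ where $Z(z)=\infty$. Then, for every service time distribution,
\[
\text{the queue is recurrent if and only if}\quad \int_0^\infty H(m_t)\,dt=\infty .
\]
Moreover, the integral lies within absolute constant factors of the expected total number of busy periods. So the product form still governs the queue after it has ceased to be a probability distribution. We know of no earlier criterion that covers this family. The input is Poisson throughout, so we do not address the question about renewal input that Foss and Glynn leave open.

Section 2 treats multi-class systems that are insensitive in the sense of T.~Bonald and A.~Prouti\`ere (2002) and S.~Zachary (2007). Theorem \ref{thm1} compares their rate of emptying with a variational quantity attached to a reversible process. Comparisons of this kind were obtained for countable non-reversible Markov chains under a sector condition by A.~Gaudilli\`ere and C.~Landim (2014), and S.~Popov (2026) used them to classify critical Jackson networks with exponential service. Here the remaining service times decrease deterministically, and we assume no sector condition. We use instead an integration by parts against functions of the original service times, together with monotonicity. Section 3 evaluates the variational quantity for one class of customers. This gives the main result, Theorem \ref{thm2}, which covers finite time horizons as well. The section ends with examples and a comparison of the two end points.

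Section 4 derives the order of the busy period tail; see Theorem \ref{thm3}.

\section{The Dirichlet Principle for Processor Sharing Systems}

In this section there are $\ell$ classes of customers. We write $n\in\mathbb Z_+^\ell$ for the vector of numbers present, and $e_k$ for the $k$'th unit vector.

\begin{assumption}\label{a1}
The classes arrive as independent Poisson processes with rates $\lambda_k>0$. Service times are independent of each other and of the arrivals, and those of class $k$ have distribution $F_k$ on $(0,\infty)$. Each class $k$ customer is served at speed $v_k(n)>0$. There is a positive function $\Psi$ with $\Psi(0)=1$ and
\begin{equation}\label{bal}
\Psi(n)\lambda_k=\Psi(n+e_k)\,v_k(n+e_k)\qquad\text{for all $n$ and $k$}.
\end{equation}
\end{assumption}

Condition \eqref{bal} is the usual balance condition for insensitivity, and it holds automatically when $\ell=1$. The system is \emph{monotone} if $v_k(n+e_j)\le v_k(n)$ for all $j,k$ and all $n$ with $n_k\ge1$.

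The system starts empty. Let $B\in(0,\infty]$ be the length of the first busy period. We call the system \emph{recurrent} if $B<\infty$ a.s., \emph{transient} otherwise, and \emph{positive recurrent} if $\E B<\infty$. Put $\Lambda=\sum_k\lambda_k$ and, for $\theta>0$,
\[
c_\theta=\theta+\Lambda\,(1-\E e^{-\theta B}).
\]
Thus $c_\theta\to\Lambda\PP(B=\infty)$ as $\theta\to0$. Conditioning on the first cycle gives
\begin{equation}\label{green}
\frac1{c_\theta}=\int_0^\infty e^{-\theta t}\,\PP(\text{the system is empty at time }t)\,dt .
\end{equation}

A customer is a triple $(k,s,x)$, where $k$ is its class, $s$ its service time (or \emph{size}), and $x\in(0,s]$ its remaining service time. A state $\eta$ is a finite collection of customers, and $\emptyset$ is the empty state. On the states with count vector $n$, listed class by class, define
\[
\pi(d\eta)=\frac{\Psi(n)}{n_1!\cdots n_\ell!}\prod_i F_{k_i}(ds_i)\,\one(0<x_i\le s_i)\,dx_i,
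\qquad \pi(\{\emptyset\})=1 .
\]
This is the product form measure, and it may have infinite mass. Let $\eta^{k,s}=\eta+(k,s,s)$ be the state just after an arrival, and set
\begin{gather*}
\nu(d\eta,k,ds)=\pi(d\eta)\,\lambda_kF_k(ds),\qquad \nabla u(\eta,k,s)=u(\eta^{k,s})-u(\eta),\\
\cE_\theta(u)=\int(\nabla u)^2\,d\nu+\theta\int u^2\,d\pi .
\end{gather*}

Let $D_K$ be the set of states with at most $K$ customers, all of size at most $K$. Note that $\pi(D_K)<\infty$. A bounded measurable function $f$ is \emph{admissible} if it depends only on the classes and sizes of the customers, satisfies $f(\emptyset)=1$, and vanishes outside some $D_K$. Put
\[
\kappa_\theta=\inf\{\cE_\theta(f): f\text{ admissible}\}.
\]
On admissible functions, $\cE_\theta$ is the Dirichlet form, with killing rate $\theta$, of the reversible process in which a customer of size $s$ departs at rate $v_k(n)/s$.

Fix $K$ and write $D=D_K$. For $\eta\in D$, let $h(\eta)$ be the expectation, starting from $\eta$, of $e^{-\theta\,(\text{time to reach }\emptyset)}$ on the event that $\emptyset$ is reached before $D$ is left. Put $h=0$ outside $D$, and
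\[
c_{\theta,K}=\theta+\sum_k\lambda_k\int\big(1-h(\emptyset^{k,s})\big)F_k(ds).
\]
A finite busy period contains finitely many customers, so $c_{\theta,K}\searrow c_\theta$ as $K\to\infty$.

\begin{proposition}\label{p1}
Under Assumption \ref{a1}:
\begin{enumerate}[label=\alph*)]
\item $c_{\theta,K}=\int\nabla f\,\nabla h\,d\nu+\theta\int fh\,d\pi$ for every admissible $f$ vanishing outside $D$;
\item $\cE_\theta(h)\le 2c_{\theta,K}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\eta\ne\emptyset$, let $\eta_t$ be the state after $t$ time units with no arrival, up to the first departure. We call $t\mapsto\eta_t$ a service line. Let $u$ be bounded, measurable, zero outside $D$, and uniformly Lipschitz along service lines. Write $u'$ for its derivative along these lines, with $u'(\emptyset)=0$. Write $u(\eta+(k,s,0))$ for its limit along the line that ends with the departure of the indicated customer. We claim that
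\begin{equation}\label{flux}
\int u'\,d\pi=\int\big[u(\eta+(k,s,0))-u(\eta^{k,s})\big]\,d\nu .
\end{equation}
Fix $n$ and the sizes. The service lines are then parallel segments in the box $\prod_i(0,s_i]$. By Fubini's theorem along these segments, the integral of $u'$ over the box is the sum over $i$ of $v_{k_i}(n)$ times the difference between the integrals of $u$ over the faces $\{x_i=0\}$ and $\{x_i=s_i\}$. After integration over the sizes, the $n_k$ customers of class $k$ contribute equally. By \eqref{bal},
\[
n_kv_k(n)\,\frac{\Psi(n)}{n_1!\cdots n_\ell!}=\lambda_k\,\frac{\Psi(n-e_k)}{n_1!\cdots(n_k-1)!\cdots n_\ell!},
\]
and \eqref{flux} follows on summing over $k$ and $n$.

Let $\eta\in D\setminus\{\emptyset\}$. Conditioning on the first arrival gives
\[
h(\eta)=e^{-(\theta+\Lambda)t}h(\eta_t)+\int_0^te^{-(\theta+\Lambda)y}\sum_k\lambda_k\int h(\eta_y^{k,s})F_k(ds)\,dy .
\]
This holds up to and including the first departure time, at which the finished customers are removed from $\eta_t$. So $h$ is uniformly Lipschitz along service lines, and $h(\eta+(k,s,0))=h(\eta)$ whenever $\eta^{k,s}\in D$. Also, $\pi$-almost everywhere,
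\begin{equation}\label{harm}
h'=\theta h-\sum_k\lambda_k\int\nabla h\,F_k(ds)-c_{\theta,K}\one(\eta=\emptyset).
\end{equation}
At $\emptyset$ this is the definition of $c_{\theta,K}$, and outside $D$ both sides vanish.

For a), take $u=fh$. Since $f$ is constant along service lines, $u'=fh'$. The bracket in \eqref{flux} equals $-f(\eta^{k,s})\nabla h$. So \eqref{flux} and \eqref{harm} give
\[
\theta\int fh\,d\pi-\int f(\eta)\nabla h\,d\nu-c_{\theta,K}=-\int f(\eta^{k,s})\nabla h\,d\nu,
\]
which is a).

For b), take $u=h^2$. Let $\partial$ be the set of $(\eta,k,s)$ with $\eta\in D$ and $\eta^{k,s}\notin D$. The bracket now equals $-\nabla(h^2)-h(\eta)^2\one_\partial$. Since $\nabla(h^2)-2h(\eta)\nabla h=(\nabla h)^2$, we obtain
\[
2c_{\theta,K}=\int(\nabla h)^2\,d\nu+2\theta\int h^2\,d\pi+\int_\partial h(\eta)^2\,d\nu\ \ge\ \cE_\theta(h).\qedhere
\]
\end{proof}

We will use Hardy's inequality (G.H.~Hardy, J.E.~Littlewood and G.~P\'olya (1952), Theorem 327): for $\psi\ge0$ and $0<b\le\infty$,
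\begin{equation}\label{hardy}
\int_0^b\Big(\frac1u\int_0^u\psi(t)\,dt\Big)^2du\le4\int_0^b\psi(t)^2\,dt .
\end{equation}

\begin{theorem}\label{thm1}
Let Assumption \ref{a1} hold, and let $\theta>0$.
\begin{enumerate}[label=\alph*)]
\item $c_\theta\le2\kappa_\theta$.
\item If the system is monotone, then $\kappa_\theta\le2c_\theta$.
\item If every $F_k$ has a non-increasing density on $(0,\infty)$, then $\kappa_\theta\le8c_\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f$ be admissible and vanish outside $D_K$. Proposition \ref{p1} and the Cauchy--Schwarz inequality give $c_{\theta,K}^2\le\cE_\theta(f)\cE_\theta(h)\le2c_{\theta,K}\cE_\theta(f)$. Hence $c_\theta\le c_{\theta,K}\le2\cE_\theta(f)$, which proves a).

For b) and c), fix $K$. Let $\bar h$ be the average of $h$ over independent remaining service times $x_i$, uniform on $(0,s_i]$. Then $\bar h$ is admissible, and $\nabla\bar h$ is the same average of
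\[
G(\eta,k,s)=\frac1s\int_0^s\big[h(\eta+(k,s,x))-h(\eta)\big]\,dx .
\]
By Jensen's inequality, $\cE_\theta(\bar h)\le\int G^2\,d\nu+\theta\int h^2\,d\pi$. If $\eta^{k,s}\notin D$, then $G=-h(\eta)=\nabla h$. Within $D$, the function $h$ depends only on classes and remaining service times. So if $\eta^{k,s}\in D$, then
\begin{equation}\label{avg}
G(\eta,k,s)=\frac1s\int_0^s\nabla h(\eta,k,x)\,dx .
\end{equation}

Suppose that the system is monotone. Give two copies the same arrivals, and suppose that initially no customer has more remaining work in the first copy than in the second. While this ordering holds, the first copy has the smaller count vector and hence the larger speeds, so the ordering persists. If the second copy empties before leaving $D$, so does the first, and no later. Therefore $h(\eta)\ge h(\eta^{k,x})\ge h(\eta^{k,s})$ for $x\le s$ when $\eta^{k,s}\in D$. By \eqref{avg}, $|G|\le|\nabla h|$. Thus $\kappa_\theta\le\cE_\theta(h)\le2c_{\theta,K}$, and b) follows as $K\to\infty$.

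Suppose instead that $F_k$ has a non-increasing density $p_k$. By \eqref{avg},
\[
\sqrt{p_k(s)}\,|G(\eta,k,s)|\le\frac1s\int_0^s\sqrt{p_k(x)}\,|\nabla h(\eta,k,x)|\,dx
\]
when $\eta^{k,s}\in D$. Applying \eqref{hardy} on $(0,K]$ gives $\int G^2\,d\nu\le4\int(\nabla h)^2\,d\nu$. Thus $\kappa_\theta\le8c_{\theta,K}$, and c) follows.
\end{proof}

The first consequence is an insensitivity property that does not require a steady state.

\begin{corollary}\label{cor1}
Let Assumption \ref{a1} hold, and let each $F_k$ have a finite mean $\mu_k$. Let $c_\theta^{\rm exp}$ refer to the same system with exponential service times of means $\mu_k$.
\begin{enumerate}[label=\alph*)]
\item $c_\theta\le2c^{\rm exp}_\theta$. So the system is recurrent whenever its exponential version is.
\item Suppose that $\omega=\max_k\mu_k^{-2}\int s^2F_k(ds)<\infty$, and that the hypothesis of part b) or part c) of Theorem \ref{thm1} holds. Then $c_\theta^{\rm exp}\le8\omega c_\theta$. So the system is recurrent if and only if its exponential version is.
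\end{enumerate}
\end{corollary}

\begin{proof}
In the exponential version, the count vector is a reversible Markov chain with reversing measure $\varpi(n)=\Psi(n)\prod_k\mu_k^{n_k}/n_k!$. The classical Dirichlet principle, applied to this chain killed at rate $\theta$, states that
\[
c^{\rm exp}_\theta=\inf_\varphi\sum_n\varpi(n)\Big[\sum_k\lambda_k\big(\varphi(n+e_k)-\varphi(n)\big)^2+\theta\varphi(n)^2\Big],
\]
where $\varphi$ has finite support and $\varphi(0)=1$; see Chapter 2 of R.~Lyons and Y.~Peres (2016). Taking $f=\varphi(n)\one_{D_K}$ and letting $K\to\infty$ shows that $\kappa_\theta\le c_\theta^{\rm exp}$.

Conversely, let $f$ be admissible. Let $\varphi(n)$ be its average over independent sizes with distributions $sF_k(ds)/\mu_k$. Then $\varphi(n+e_k)-\varphi(n)$ is the same average of $\mu_k^{-1}\int s\,\nabla f\,F_k(ds)$. The square of the last quantity is at most $\omega\int(\nabla f)^2F_k(ds)$. Hence $c^{\rm exp}_\theta\le\omega\kappa_\theta$. Now apply Theorem \ref{thm1}, and let $\theta\to0$ for the statements on recurrence.
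\end{proof}

\section{Recurrence Structure of the $M/G$ Processor Sharing Queue}

We now specialize to the family described in the introduction.

\begin{assumption}\label{a2}
There is one class, with arrival rate $\lambda$ and an arbitrary service time distribution $F$ on $(0,\infty)$. The speed is $v(n)=r(n)/n$, where $r(n)>0$ is non-decreasing and $r(n)/n$ is non-increasing for $n\ge1$.
\end{assumption}

\noindent The system is then monotone. Put $r(0)=0$, $\bar F=1-F$ and $w_n=\lambda^n/(r(1)\cdots r(n))$, so that $\Psi(n)=n!\,w_n$. The series $Z(z)=\sum_nw_nz^n$ has radius of convergence $R=\lim_n r(n)/\lambda\in(0,\infty]$, and $Z(z)\to\infty$ as $z\nearrow R$. For $0\le z<R$, put
\[
L(z)=\frac{Z'(z)}{Z(z)},\quad M(z)=zL(z),\quad H(z)=\frac{L(z)}{Z(z)},\quad q_n=\frac{w_nz^n}{Z(z)} .
\]
Here $(q_n)$ is the stationary distribution of the queue length when the mean service time is $z$, and $M$ is its mean. By Little's law, $L/\lambda$ is the mean sojourn time per unit of service. Let $\chi_n=\sum_{j\ge n}(j-M)q_j$.

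\begin{proposition}\label{p2}
Under Assumption \ref{a2}:
\begin{enumerate}[label=\alph*)]
\item $0\le\chi_n\le n(1+M)q_n$, and the variance of $(q_n)$ is at most $M(1+M)$;
\item $L$ and $M$ are non-decreasing, and $H$ is non-increasing;
\item $(z-y)^2Z'(y)H(z)\le4$ for $0\le y<z<R$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\chi_n=\sum_{i<n\le j}(j-i)q_iq_j\ge0$. Since $r$ is non-decreasing, $(q_n)$ is log-concave. So $q_iq_j\le q_nq_k$ in this sum, where $k=i+j-n$. For a fixed $k$, the index $i$ runs from $0$ to $\min(k,n-1)$, and the values $j-i=k+n-2i$ add up to $n(k+1)$. Hence $\chi_n\le nq_n\sum_k(k+1)q_k=n(1+M)q_n$. The variance equals $\sum_{n\ge1}\chi_n$, which proves a).

The distribution $(q_n)$ increases stochastically with $z$, and $L=\lambda\sum_nq_n/v(n+1)$. So $L$ and $M$ are non-decreasing. By a), $z^2Z''/Z=\sum_n n(n-1)q_n\le2M^2$. That is, $ZZ''\le2(Z')^2$, so $1/Z$ is convex. This proves b).

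For c), let $x=(y+z)/2$. Convexity of $Z$ gives $Z(x)\ge Z'(y)(z-y)/2$. Convexity of $1/Z$ gives $1/Z(x)\ge H(z)(z-y)/2$. Multiply these two inequalities.
\end{proof}

The truncated mean $m_t$ of \eqref{em} is strictly increasing and concave, with $m_0=0$ and $m_\infty=\E s_1$. Put
\[
\Delta(t,u)=\E\,\frac{s_1^2}{(s_1+t)(s_1+u)} .
\]
Then $m_u-m_t=(u-t)\Delta(t,u)$ and $\dot m_t=\Delta(t,t)$, where a dot denotes $d/dt$. The function $\Delta$ decreases in each argument, and doubling one argument reduces it by at most a factor of $2$.

Let $t_*=\sup\{t:m_t<R\}$. For $t<t_*$, we write $Z_t,Z'_t,L_t,M_t,H_t$ for the values at $z=m_t$. The function $tL_t$ is continuous and strictly increasing on $[0,t_*)$. It is also unbounded: if $t_*<\infty$, then $R<\infty$ and $\log Z=\int L$ diverges at $R$. So for each $T>0$ there is a unique $\tau=\tau(T)<t_*$ with
\[
\tau L_\tau=\lambda T .
\]
Roughly, $\tau$ is the size of a customer who stays for time $T$. Put $\tau(\infty)=t_*$ and
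\[
I(T)=\int_0^{\tau(T)}H_t\,dt,\qquad 0<T\le\infty .
\]
Since $H$ is non-increasing, we have for finite $T$ that
\begin{equation}\label{Ilow}
I(T)\ge\tau H_\tau=\lambda T/Z_\tau .
\end{equation}

Below, $X\lesssim Y$ means that $X\le CY$ for an absolute constant $C$. In particular, $C$ does not depend on $\lambda$, $r$, $F$ or $T$.

\begin{proposition}\label{p3}
Under Assumption \ref{a2}, for $0<T<\infty$:
\begin{enumerate}[label=\alph*)]
\item $\kappa_{1/T}\le48\lambda/I(T)$;
\item $\kappa_{1/T}\gtrsim\lambda/I(T)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $I=I(T)$, and let $\xi=(s_1,\dots,s_n)$ be the list of sizes in a state. Integrating out the remaining service times turns $\pi$ into the measure $w_n\prod_i s_iF(ds_i)$, which we still call $\pi$. Norms and inner products are taken in $L^2(\pi)$ for functions of $\xi$, and in $L^2(\pi\otimes F)$ for functions of $(\xi,s)$. Thus
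\[
\cE_{1/T}(f)=\lambda\|\nabla f\|^2+T^{-1}\|f\|^2 .
\]
Put
\[
g_t(\xi)=\prod_{i=1}^n\frac t{s_i+t},\qquad \Gamma_t(\xi,s)=-\nabla g_t=g_t(\xi)\,\frac s{s+t} .
\]
The integral of $g_t$ over the states with $n$ customers is $w_nm_t^n$. With $t\star u=tu/(t+u)\le\min(t,u)$, we have $g_tg_u\le g_{t\star u}$. So for $t\le u<t_*$,
\begin{equation}\label{inner}
\langle g_t,g_u\rangle\le Z_t,\qquad\langle\Gamma_t,\Gamma_u\rangle\le Z_t\,\Delta(t,u).
\end{equation}

For a), take
\[
f=\frac2I\int_0^{\tau/2}H_{2t}\,g_t\,dt,
\]
so that $f(\emptyset)=1$. Let $t\le u\le\tau/2$. Then $\Delta(t,u)\le2\Delta(t,2u)\le2(m_{2u}-m_t)/u$. Since $H_{2t}\le H_t$ and $Z_t'=H_tZ_t^2$, part c) of Proposition \ref{p2} gives
\[
H_{2t}H_{2u}Z_t\,\Delta(t,u)\le\frac4u\sqrt{H_tH_{2u}} .
\]
By \eqref{inner}, the Cauchy--Schwarz inequality and \eqref{hardy},
\[
\|\nabla f\|^2\le\frac{32}{I^2}\int_0^{\tau/2}\sqrt{H_{2u}}\ \frac1u\int_0^u\sqrt{H_t}\,dt\,du\le\frac{32\sqrt2}I\le\frac{46}I .
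\]
Next, $H_{2t}Z_t\le L_t\le L_\tau$, so
\[
\|f\|^2\le\frac8{I^2}\int_0^{\tau/2}H_{2u}\,uL_\tau\,du\le\frac{2\lambda T}I .
\]
Thus $\cE_{1/T}(f)\le48\lambda/I$. The function $f\one_{D_K}$ is admissible. Since $f^2\le g_\tau$,
\[
\cE_{1/T}(f\one_{D_K})\le\cE_{1/T}(f)+\lambda\big(Z_\tau\bar F(K)+w_Km_\tau^K\big).
\]
The last term tends to $0$ as $K\to\infty$, which proves a).

For b), let $f$ be admissible. Note that $1/Z=q_0\ge1-M$. If $M_\tau\le1/2$, then $Z_\tau\le2$, and \eqref{Ilow} gives $\cE_{1/T}(f)\ge1/T\ge\lambda/(2I)$. So we may assume that $M_{t_1}=1/2$ for some $t_1\in(0,\tau)$. Then $Z_{t_1}\le2$, and for $t\ge t_1/2$,
\begin{equation}\label{Mlow}
M_t\ge M_{t_1/2}\ge m_{t_1/2}H_{t_1/2}\ge\tfrac12m_{t_1}H_{t_1}=\frac{M_{t_1}}{2Z_{t_1}}\ge\frac18 .
\end{equation}

We now follow the method of finite energy flows (T.~Lyons (1983)), and transport unit mass from $\emptyset$ along a curve of probability measures. Put
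\[
\phi_t(s)=\frac{st}{s+t},\qquad\sigma_t(ds)=\frac{\phi_t(s)F(ds)}{m_t},\qquad f_n(t)=\int f\,d\sigma_t^{\otimes n}.
\]
Evaluate $q_n$, $\chi_n$ and $\bar q_n=\sum_{j\ge n}q_j$ at $z=m_t$, and define
\begin{equation}\label{Phi}
\Phi(t)=\sum_{n\ge0}q_nf_{n+1}(t)=1+\sum_{n\ge0}\bar q_n\big(f_{n+1}(t)-f_n(t)\big).
\end{equation}
These sums are finite because $f$ is admissible. We will use the identities
\begin{equation}\label{dens}
f_{n+1}-f_n=\int\nabla f\,d(\sigma_t^{\otimes n}\otimes\sigma_t),\qquad q_n\sigma_t^{\otimes n}=\frac{g_t}{Z_t}\,\pi,
\end{equation}
the second on states with $n$ customers. We bound the three terms in
\begin{equation}\label{three}
1\le|1-\Phi(t_1)|+|\Phi(\tau)|+|\Phi(\tau)-\Phi(t_1)| .
\end{equation}
In integrands, $n$ denotes the number of customers in $\xi$.

\medskip\noindent\emph{The first term.} At $t=t_1$, log-concavity gives $\bar q_n/q_n\le1/q_0\le2$. Also $g_t\phi_t=t\Gamma_t$, and $\|\Gamma_t\|^2\le Z_t\dot m_t\le Z_tm_t/t$. So \eqref{Phi} and \eqref{dens} give, at $t=t_1$,
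\[
|1-\Phi(t_1)|^2\le\|\nabla f\|^2\,\frac{4t^2\|\Gamma_t\|^2}{m_t^2Z_t^2}\le\|\nabla f\|^2\,\frac{4t}{m_tZ_t}=8t_1H_{t_1}\|\nabla f\|^2\le8I\|\nabla f\|^2 .
\]

\medskip\noindent\emph{The second term.} Since $r(n)w_n=\lambda w_{n-1}$, we have
\[
\Phi(t)=\frac1{\lambda m_tZ_t}\int r(n)\,g_tf\,d\pi .
\]
The Cauchy--Schwarz inequality and $g_t^2\le g_t$ give
\[
\Phi(t)^2\le\frac{\|f\|^2}{\lambda m_tZ_t}\sum_{n\ge0}r(n+1)q_n .
\]
Assumption \ref{a2} implies that $r(n+1)\le r(n)+r(1)$, and $\sum_nr(n)q_n=\lambda m_t$. Part a) of Proposition \ref{p2} with $n=1$ reads $Mq_0\le(1+M)q_1$. So $\lambda m_t/r(1)=q_1/q_0\ge1/3$ for $t\ge t_1$, and the last sum is at most $4\lambda m_t$. By \eqref{Ilow},
\[
\Phi(\tau)^2\le\frac{4\|f\|^2}{Z_\tau}\le\frac{4I}{\lambda T}\,\|f\|^2 .
\]

\medskip\noindent\emph{The third term.} The derivative of $\bar q_n$ with respect to $t$ is $\chi_n\dot m_t/m_t$. The signed measure $\dot\sigma_t=m_t^{-1}(\dot\phi_t-\phi_t\dot m_t/m_t)F$ has total mass zero. Since $f$ is symmetric in the sizes,
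\[
\dot f_{n+1}=(n+1)\int\nabla f\,d(\sigma_t^{\otimes n}\otimes\dot\sigma_t).
\]
Differentiating the first sum in \eqref{Phi}, and summing by parts in the terms containing $\dot q_n$, gives $\dot\Phi(t)=\langle\nabla f,J_t\rangle$, where
\[
J_t(\xi,s)=\frac{g_t(\xi)}{m_tZ_t}\Big[(n+1)\dot\phi_t(s)+\Big(\frac{\chi_n}{q_n}-n-1\Big)\frac{\dot m_t}{m_t}\,\phi_t(s)\Big].
\]
Put $\delta_t=t\dot m_t/m_t\le1$. We have $\dot\phi_t(s)=s^2/(s+t)^2\le s/(s+t)$. By Proposition \ref{p2}, $|\chi_n/q_n-n-1|\le(n+1)(1+M_t)$, and $1+M_t\le3M_t$ for $t\ge t_1$. Hence
\[
|J_t|\le A_t\,(n+1)\Gamma_t,\qquad A_t=\frac{1+3M_t\delta_t}{m_tZ_t}.
\]
Let $P(t)=\sum_n(n+1)^2w_nm_t^n$, which increases with $t$. By Proposition \ref{p2} and \eqref{Mlow},
\[
P(t)\le2Z_t(1+M_t)^2\lesssim Z_tM_t^2\qquad\text{for }t\ge t_1/2 .
\]
Using $g_tg_u\le g_{t\star u}$, we obtain
\begin{equation}\label{energy}
\Big\|\int_{t_1}^\tau J_t\,dt\Big\|^2\le2\iint_{t_1\le t\le u\le\tau}S(t,u)\,dt\,du,
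\end{equation}
where $S(t,u)=A_tA_uP(t\star u)\Delta(t,u)$.

We need two bounds on $A_t$. Let $0<\beta<1$. By concavity of $m_t$ and monotonicity of $H$,
\[
\frac{M_t\delta_t}{Z_t}=t\dot m_tH_t\le\frac{(m_t-m_{\beta t})H_t}{1-\beta}\le\frac1{(1-\beta)Z_{\beta t}} .
\]
Therefore
\begin{equation}\label{A1}
A_t\lesssim\frac1{m_tZ_{\beta t}}\qquad\text{for }\beta=\tfrac12\text{ and }\beta=\tfrac9{10}.
\end{equation}
Next, $m_{2t}-m_t=t\Delta(t,2t)\ge t\dot m_t/2$. If $2t<t_*$, Jensen's inequality gives
\[
\frac{Z_{2t}}{Z_t}=\sum_nq_n\Big(\frac{m_{2t}}{m_t}\Big)^n\ge(1+\delta_t/2)^{M_t}\ge e^{M_t\delta_t/3}.
\]
Therefore
\begin{equation}\label{A2}
A_t\lesssim\frac{\sqrt{Z_{2t}/Z_t}}{m_tZ_t}.
\end{equation}

Consider first $t\le u\le8t$. Put $t'=8t/9$ and $t''=9t/10$, so that $t\star u\le t'$. By \eqref{A1}, $A_tA_u\lesssim(m_tZ_{t''})^{-2}$. By convexity of $Z$,
\[
\Delta(t,u)\le\Delta(t',t'')=\frac{90\,(m_{t''}-m_{t'})}t\le\frac{90\,Z_{t''}}{tZ'_{t'}}=\frac{90\,m_{t'}Z_{t''}}{t\,M_{t'}Z_{t'}} .
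\]
With $P(t\star u)\lesssim Z_{t'}M_{t'}^2$, this gives
\[
S(t,u)\lesssim\frac{M_{t'}m_{t'}}{t\,m_t^2Z_{t''}}\le\frac{H_{8t/9}}t .
\]
So the integral of $S$ over this region is $\lesssim\int_0^\tau H_{8t/9}\,dt\lesssim I$.

Consider now $u>8t$. Here $P(t\star u)\lesssim Z_tM_t^2$. By part c) of Proposition \ref{p2} and $Z'_{2t}\ge L_tZ_{2t}$,
\[
\Delta(t,u)\le2\Delta(2t,u/2)\le\frac{8\,(m_{u/2}-m_{2t})}u\le\frac{16}{u\sqrt{L_tZ_{2t}H_{u/2}}} .
\]
Use \eqref{A2} for $A_t$, and \eqref{A1} with $\beta=1/2$ for $A_u$. The factors $Z_{2t}$ cancel, and
\[
S(t,u)\lesssim\frac{\sqrt{H_t}}{u\sqrt{H_{u/2}}}\cdot\frac{M_t}{m_uZ_{u/2}}\le\frac{\sqrt{H_tH_{u/2}}}u,
\]
because $M_t/m_u\le M_{u/2}/m_{u/2}=L_{u/2}$. By the Cauchy--Schwarz inequality and \eqref{hardy}, the integral of the last expression over $0<t<u<\tau$ is at most $2\sqrt2\,I$.

Thus \eqref{energy} is $\lesssim I$, and $|\Phi(\tau)-\Phi(t_1)|^2\lesssim I\|\nabla f\|^2$. Inserting the three bounds in \eqref{three} gives $1\lesssim I\,\cE_{1/T}(f)/\lambda$, which proves b).
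\end{proof}

Let $N(T)$ be the number of busy periods that begin in $[0,T]$, and let $N(\infty)$ be their total number. We can now state the main result.

\begin{theorem}\label{thm2}
There is an absolute constant $C$ such that the following statements hold for every queue satisfying Assumption \ref{a2}.
\begin{enumerate}[label=\alph*)]
\item For $0<T\le\infty$,
\[
C^{-1}I(T)\le\E N(T)\le C\,I(T).
\]
\item The queue is recurrent if and only if $I(\infty)=\int_0^{t_*}H(m_t)\,dt=\infty$. In the transient case,
\[
\frac1{C\,I(\infty)}\le\PP(B=\infty)\le\frac C{I(\infty)} .
\]
\item The queue is null recurrent if and only if $I(\infty)=\infty$ and $Z(\E s_1)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts a) and b) of Theorem \ref{thm1}, with Proposition \ref{p3}, give
\begin{equation}\label{cI}
\lambda/I(T)\lesssim c_{1/T}\lesssim\lambda/I(T),\qquad0<T<\infty .
\end{equation}
The mean $\E N(T)$ equals $\lambda$ times the expected idle time in $[0,T]$. By the strong Markov property at the first idle instant, the expected idle time in any interval of length $T$ is at most that in $[0,T]$. So \eqref{green} yields
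\[
e^{-1}\E N(T)\le\lambda/c_{1/T}\le(1-e^{-1})^{-1}\E N(T).
\]
This proves a) for finite $T$, and monotone convergence covers $T=\infty$. Part b) follows because $\E N(\infty)=1/\PP(B=\infty)$.

For c), we recover the classical criterion for positive recurrence. Fix $t<t_*$. Since $H_u\le L_\tau/Z_t$ for $t\le u\le\tau$, we have, with \eqref{Ilow},
\[
\frac{\lambda T}{Z_\tau}\le I(T)\le\int_0^tH_u\,du+\frac{\lambda T}{Z_t}.
\]
Now $Z_t\nearrow Z(\E s_1)$ as $t\nearrow t_*$, so $I(T)/(\lambda T)\to1/Z(\E s_1)$ as $T\to\infty$. Also $Tc_{1/T}\to1+\lambda\E B$. By \eqref{cI}, $\E B<\infty$ if and only if $Z(\E s_1)<\infty$.
\end{proof}

\begin{remark}
Consider a population with iid lifetimes, in which births occur at total rate $\lambda_n>0$ when $n\ge1$ individuals are alive. F.~Ball, T.~Britton and P.~Neal (2016) showed that its expected duration depends on the lifetimes only through their mean. Suppose that $\lambda_n$ is non-decreasing and $\lambda_n/n$ is non-increasing. Slowing time by the factor $\lambda_n$ produces our queue, with $\lambda=1$ and $r(n)=n/\lambda_n$. So part b) of Theorem \ref{thm2} gives the probability of survival from one newborn individual, within absolute constant factors, for every lifetime distribution.
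\end{remark}

In the examples, $X\asymp Y$ means that $X/Y$ is bounded above and below by positive constants for large arguments. These constants may depend on the model.

\begin{example}\label{ex1}
Let $r(n)=n^\gamma$ with $0<\gamma\le1$, and suppose that
\[
\bar F(x)\sim\frac d{x(\log x)^{1-\gamma}}\qquad\text{as }x\to\infty,
\]
for some $d>0$. Then $\E s_1=\infty$, and
\[
m_t=\int_0^\infty\frac{t^2}{(x+t)^2}\,\bar F(x)\,dx\sim\frac d\gamma(\log t)^\gamma .
\]
Stirling's formula gives $\log Z(z)\sim\gamma(\lambda z)^{1/\gamma}$. Also $\lambda\le L(z)\le\log Z(z+1)$, since $L$ is non-decreasing. Hence $L_t=t^{o(1)}$ and
\[
H_t=t^{-b+o(1)},\qquad b=\gamma\,(\lambda d/\gamma)^{1/\gamma}.
\]
The queue is therefore null recurrent if $\lambda d<\gamma^{1-\gamma}$, and transient if $\lambda d>\gamma^{1-\gamma}$. In the first case $\tau(T)=T^{1+o(1)}$, and $\E N(T)=T^{1-b+o(1)}$.
\end{example}

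\begin{example}
The capacity $r(n)=1+1/2+\dots+1/n$ arises in channel-aware scheduling under Rayleigh fading; see S.~Borst (2005). The terms of \eqref{eZ} increase until $r(n)$ reaches $\lambda z$, and it follows that $\log\log Z(z)\sim\lambda z$. Suppose that $\bar F(x)\sim d/(x\log x)$. Then $m_t\sim d\log\log t$, so $\log Z_t=(\log t)^{\lambda d+o(1)}$. As in Example \ref{ex1}, $L_t$ lies between $\lambda$ and a power of $\log t$. So the queue is null recurrent if $\lambda d<1$, and transient if $\lambda d>1$.
\end{example}

\begin{example}\label{ex3}
Let $r(n)=n/(n+a)$ for $n\ge1$, with $a\ge0$. This describes a single server shared with $a$ permanent customers. Take the critical load $\lambda=\E s_1=1$. Then $Z(z)=(1-z)^{-a-1}$ and $H(z)=(a+1)(1-z)^a$.

Suppose that $\bar F(x)\asymp x^{-\alpha}$ with $1<\alpha<2$, or that $\E s_1^2<\infty$, in which case we put $\alpha=2$. Then $1-m_t=\E[s_1^2/(s_1+t)]\asymp t^{1-\alpha}$. So the queue is null recurrent if $a(\alpha-1)\le1$, and transient otherwise. (This special case can also be treated as a branching process with immigration.)

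For $1<a\le1/(\alpha-1)$, the queue is transient with exponential service times, but recurrent with heavy-tailed service times of the same mean. So the finite variance condition in part b) of Corollary \ref{cor1} cannot be removed.
\end{example}

We return to the two end points. For $r(n)=1$, we have $H=\lambda$ on $[0,1/\lambda)$. So $I(\infty)=\lambda t_*$, which is infinite exactly when $\lambda\E s_1\le1$. For $r(n)=n$, we have $H(z)=\lambda e^{-\lambda z}$, and the test is the known one for $M/G/\infty$ with a smoothly truncated mean.

The contrast between them comes from the radius of convergence of $Z$. If $r$ is bounded and $\E s_1=\infty$, then $t_*<\infty$ and the queue is transient. If $r$ is unbounded, then $H$ is positive everywhere. One can then choose $F$ so that $m_t$ diverges slowly enough to have $H(m_t)\ge1/t$ for large $t$. Thus, under Assumption \ref{a2}, some service time distribution with infinite mean gives a recurrent queue if and only if $r$ is unbounded.

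\begin{remark}
Poisson arrivals enter through the identity \eqref{flux}. Foss and Glynn (2025) treat renewal arrivals at the two end points. For the capacities in between, a test for renewal arrivals remains open.
\end{remark}

\section{Tail Behavior of the Busy Period}

Because \eqref{cI} holds at every time scale, it also controls the distribution of $B$.

\begin{theorem}\label{thm3}
Let Assumption \ref{a2} hold, and let $0\le\beta<1$.
\begin{enumerate}[label=\alph*)]
\item There is an absolute constant $C$ such that, for $0<T<\infty$,
\[
\frac T{C\,I(T)}\le\frac1\lambda+\E\min(B,T)\le\frac{C\,T}{I(T)} .
\]
\item If $I(T)\asymp U(T)$ for a function $U$ that is regularly varying with index $\beta$, then $\PP(B>T)\asymp1/U(T)$.
\item If $I(T)=T^{\beta+o(1)}$, then $\PP(B>T)=T^{-\beta+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $Tc_{1/T}=1+\lambda T\,\E(1-e^{-B/T})$, and $\frac12\min(x,1)\le1-e^{-x}\le\min(x,1)$ for $x\ge0$. So a) follows from \eqref{cI}.

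By a), $\PP(B>T)\le\E\min(B,T)/T\le C/I(T)$. This gives the upper bounds in b) and c). For $k>1$,
\[
kT\,\PP(B>T)\ge\E\min(B,kT)-\E\min(B,T)\ge\frac{kT}{C\,I(kT)}-\frac{C\,T}{I(T)} .
\]
In case b), $U(kT)/U(T)\to k^\beta$ with $\beta<1$. For a sufficiently large fixed $k$, the right-hand side is then eventually at least a positive multiple of $T/U(T)$, which proves b). In case c), take $k=T^\epsilon$ with $\epsilon>0$. The right-hand side is $T^{(1+\epsilon)(1-\beta)+o(1)}$, so $\PP(B>T)\ge T^{-(1+\epsilon)\beta+o(1)}$. Let $\epsilon\to0$.
\end{proof}

In Example \ref{ex3}, $\tau(T)\asymp T^{1/\alpha}$. So $\PP(B>T)\asymp T^{-(1-a(\alpha-1))/\alpha}$ when $a(\alpha-1)<1$, and $\PP(B>T)\asymp1/\log T$ when $a(\alpha-1)=1$. The case $a=0$ gives the familiar exponent $1/\alpha$ of the critical $M/G/1$ queue. In Example \ref{ex1}, $\PP(B>T)=T^{b-1+o(1)}$ when $b<1$.

Thus, for a single server, null recurrence occurs at just one arrival rate, and the exponent of the busy period is set by the tail index of the service times. For $r(n)=n^\gamma$ with the service times of Example \ref{ex1}, null recurrence holds on an interval of arrival rates. The exponent then varies continuously with $\lambda$, as it does for the infinite server queue.

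\end{document}
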